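\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\U}{\mathcal U_0}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\MM}{\mathcal M}

\title{Strong bang-bang feedback controllers for the Heston model\\ with generic terminal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Heston model with independent noises, under the Feller condition, where the variance of the asset is multiplied by a control with values in $[a,b]\subset(0,\infty)$. The cost is terminal and equals $g_0+\lambda g_1$, with $g_0,g_1$ continuous and of linear growth, and $g_1$ convex and not affine. For all $\lambda$ outside a set of Hausdorff dimension at most $1-a/(2b)$, we prove that the bang-bang closed loop system has a pathwise unique strong solution, which gives the only optimal control. The proof rests on a generic regularity theorem for the switching surface of the Bellman equation.
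\end{abstract}

\section{Introduction}

In the Heston model \cite{Heston} the variance of an asset follows a square root diffusion. Barbu, Benazzoli and Di Persio \cite{BBD} let an external agent, such as a central bank, multiply this variance by a control $u\in[a,b]$. When only the terminal price is penalized, the same problem gives the price bounds of an uncertain volatility model \cite{ALP} with a stochastic volatility band. Dynamic programming then suggests a simple rule: choose $a$ where the value function is convex in the price, and $b$ where it is concave.

This rule defines a control adapted to the given noise only if the closed loop system has a strong solution. In \cite{BBD} martingale solutions are obtained for a strictly convex running cost, and strong solvability is left open. The bang-bang case, which is Example~1 there, is not covered even in the martingale sense, and the number of switches is expected to be finite.

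We settle the bang-bang case for generic terminal costs. As in \cite{BBD}, the Bellman equation has no correlation term and the Feller condition holds. Start from any continuous cost of linear growth and add $\lambda$ units of a call option, or of any other convex, non-affine claim of linear growth. For all $\lambda$ outside a set of dimension less than one, the closed loop system is strongly well posed and produces the unique optimal control. Unless the cost is convex or concave, this control switches infinitely often with positive probability.

The difficulty is that the diffusion coefficient jumps across an unknown set. Uniform ellipticity does not give strong solutions \cite{Barlow}, and optimal feedback equations may have none \cite{CR}. The theorem of Nakao and Le Gall \cite{Nakao,LeGall} is scalar and needs a bound on the variation of the coefficient. Recent multidimensional results such as \cite{BK} need its gradient to be a function. For scalar control problems with finitely many actions, see \cite{Miao}.

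Here the jump set is the free boundary of an anisotropic two-phase parabolic equation. The stationary problem is studied in \cite{BE,AM,CDS}. Kriventsov and Soria-Carro \cite{KS} prove smoothness of flat free boundaries for an isotropic parabolic analogue. These results do not bound the set of non-flat points of our equation, for which we know of no frequency formula or unique continuation theorem.

Our main observation is that a shift in time changes the second price derivative of the value function by less than a proportional shift in $\lambda$. A counting argument then shows that, for most $\lambda$ and outside a small set of points, this derivative vanishes to finite order and is almost stationary at small scales. Stationary solutions are described by quasiregular maps of the plane. In the end the state visits the singular set too rarely for two solutions to separate there.

Several ingredients have known sources. The $L^2$ estimate of Lemma~\ref{lem:L2} is the monotonicity used in \cite{BBD}. Generic regularity along monotone families follows the point of view of \cite{FRS}. Proposition~\ref{prop:shift} adapts the theory of normalized adjoint solutions \cite{Bauman,Esc}. Lemma~\ref{lem:flat} is an improvement of flatness in the spirit of \cite{CDS,KS}, and the count over patterns of scales comes from \cite{CN}. At regular points we use Le Gall's local time argument \cite{LeGall}.

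Section~\ref{sec:model} states the problem and the main theorem. Section~\ref{sec:dpe} studies the dynamic programming equation and its dependence on $\lambda$. Section~\ref{sec:switch} treats the switching set, and Section~\ref{sec:feedback} solves the closed loop system.

\section{The controlled Heston model}\label{sec:model}

Let $W_1,W_2$ be independent Brownian motions, $W=(W_1,W_2)$, and consider on $[0,T]$ the system
\begin{equation}\label{sys}
\begin{cases}
dX_1=\mu X_1\,dt+X_1\sqrt{uX_2}\,dW_1,& X_1(0)=X_1^0>0,\\
dX_2=k(\theta-X_2)\,dt+\sigma\sqrt{X_2}\,dW_2,& X_2(0)=X_2^0>0.
\end{cases}
\end{equation}
We make the following hypotheses throughout.
\begin{enumerate}[(i)]
\item $\mu\in\R$, $k,\theta,\sigma>0$, $2k\theta\ge\sigma^2$ and $0<a<b$.
\item $g=g_0+\lambda g_1$ with $\lambda\in\R$. The functions $g_0,g_1$ are continuous on $(0,\infty)$, $|g_i(x)|\le C(1+x)$, and $g_1$ is convex and not affine.
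\end{enumerate}
An \emph{admissible system} is a filtered probability space carrying a two-dimensional Brownian motion $W$ and a progressively measurable process $u$ with values in $[a,b]$. For a given $W$, let $\U$ be the class of such controls adapted to the augmented filtration of $W$. The problem is:
\begin{description}
\item[(P)] Minimize $J(u)=\E g(X_1(T))$ over $u\in\U$.
\end{description}

Let $V(t,x,y)$ be the infimum of $\E g(X_1(T))$ over all admissible systems with $X(t)=(x,y)$. We show below that $V$ is of class $C^{1,2}$ for $t<T$. Put
\[
\phi(t,x,y)=a\ \text{ if }V_{xx}(t,x,y)>0,\qquad \phi(t,x,y)=b\ \text{ otherwise}.
\]
The closed loop system is
\begin{equation}\label{cl}
\begin{cases}
dX_1=\mu X_1\,dt+X_1\sqrt{\phi(t,X_1,X_2)X_2}\,dW_1,& X_1(0)=X_1^0,\\
dX_2=k(\theta-X_2)\,dt+\sigma\sqrt{X_2}\,dW_2,& X_2(0)=X_2^0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
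Assume \textnormal{(i)} and \textnormal{(ii)}. There is a set $\mathcal N\subset\R$ of Hausdorff dimension at most $1-\frac a{2b}$, independent of $T$, $\mu$ and the initial state, such that for $\lambda\notin\mathcal N$ the following hold.
\begin{enumerate}[\rm(a)]
\item System \eqref{cl} has a strong solution $X^\star$, and pathwise uniqueness holds.
\item The control $u^\star(t)=\phi(t,X^\star(t))$ solves \textnormal{(P)}, and $J(u^\star)=V(0,X_1^0,X_2^0)$. In any admissible system, a control attaining this value equals $u^\star$, $dt\otimes d\PP$-a.e.
\item Every minimizing sequence for \textnormal{(P)} converges to $u^\star$ in $L^2((0,T)\times\Omega)$.
\item If $g$ is neither convex nor concave, then with positive probability $u^\star$ switches infinitely often in a compact subinterval of $[0,T)$.
\end{enumerate}
\end{theorem}

Replacing $X_1(t)$ by $e^{\mu(T-t)}X_1(t)$ changes neither the cost nor the sign of $V_{xx}$. So we take $\mu=0$ from now on. Fix smooth domains $O_j\Subset(0,\infty)^2$ increasing to $(0,\infty)^2$, and let $\tau_j$ be the exit time of $X$ from $O_j$.

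\begin{lemma}\label{lem:loc}
Uniformly over admissible systems and over initial states in a compact subset of $(0,\infty)^2$, we have $\PP(\tau_j\le T)\to0$, and the variables $X_1(\tau)$, for stopping times $\tau\le T$, are uniformly integrable.
\end{lemma}

\begin{proof}
The process $X_2$ is a functional of $W_2$, is monotone in its initial value, and stays in $(0,\infty)$ by (i). The coefficients of $\log X_1$ are bounded while $X_2$ is bounded. This gives the first claim. The process $W_1$ remains a Brownian motion when the whole path of $W_2$ is added to the filtration. Hence
\[
\E[X_1(\tau)\mid W_2]=X_1^0,\qquad \E[X_1(\tau)^2\mid W_2]\le(X_1^0)^2e^{bI},\qquad I=\int_0^TX_2\,dt.
\]
Thus $\E[X_1(\tau);X_1(\tau)>M]\le\E\min\{X_1^0,(X_1^0)^2e^{bI}/M\}$, which tends to zero as $M\to\infty$.
\end{proof}

We shall use the following classical results.
\begin{enumerate}[(T1)]
\item If a planar It\^o process $Z$ has bounded coefficients and uniformly nondegenerate diffusion matrix up to its exit time $\tau$ from a bounded domain, then $\E\int_0^{\tau\wedge T}|\psi(t,Z_t)|\,dt\le C\|\psi\|_{L^3}$. Equations with bounded Borel coefficients and uniformly nondegenerate diffusion have weak solutions \cite[Ch.~2]{K80}.
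\item A uniformly parabolic Bellman equation with smooth coefficients, in a smooth bounded cylinder with continuous boundary data, has a solution that is continuous up to the boundary and $C^{1,2}$ inside. Its interior $C^{1+\gamma/2,2+\gamma}$ norms are controlled by its supremum. Linear nondivergence equations satisfy the Krylov--Safonov Harnack, weak Harnack and H\"older estimates, with constants independent of the smoothness of the coefficients \cite{K87,Lieb}.
\item For weak solutions of uniformly parabolic divergence form equations with bounded measurable coefficients, the $L^1$ norm controls an interior H\"older norm and the interior $L^2$ norm of the gradient \cite[Ch.~VI]{Lieb}.
\item A planar map $F\in H^1_{\rm loc}$ is quasiregular if $|DF|^2\le C\det DF$. Such maps satisfy interior H\"older and Caccioppoli estimates. On a disc, $F=f\circ\Upsilon$, with $f$ holomorphic and $\Upsilon$ a quasiconformal self-map fixing the centre. For fixed $C$ these self-maps form a compact family. Their inverses are quasiconformal, they preserve null sets, and the chain rule holds a.e. \cite[Chs.~3,~5]{AIM}. In particular, Hurwitz's theorem holds for quasiregular maps with a common constant.
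\end{enumerate}

\section{The dynamic programming equation}\label{sec:dpe}

Set $\beta(r)=\min\{ar,br\}$.

\begin{proposition}\label{prop:V}
The function $V$ is continuous on $[0,T]\times(0,\infty)^2$, is of class $C^{1,2}$ for $t<T$, and satisfies $|V|\le C(1+x)$ and
\begin{equation}\label{hjb}
V_t+k(\theta-y)V_y+\tfrac12\sigma^2yV_{yy}+\tfrac12y\,\beta(x^2V_{xx})=0,\qquad V(T,x,y)=g(x).
\end{equation}
For every admissible system,
\begin{equation}\label{verif}
J(u)=V(0,X_1^0,X_2^0)+\frac12\E\int_0^TX_1^2X_2\,|V_{xx}(t,X)|\,|u-\phi(t,X)|\,dt.
\end{equation}
\end{proposition}

\begin{proof}
By (T2), solve \eqref{hjb} in $(0,T)\times O_j$ with boundary data $g(x)$, and call the solution $V_j$. It\^o's formula and the weak solvability in (T1) show that $V_j$ is the infimum of $\E g(X_1(T\wedge\tau_j))$. By Lemma~\ref{lem:loc}, $V_j\to V$ locally uniformly on $[0,T]\times(0,\infty)^2$. The interior estimates then give the regularity and \eqref{hjb}.

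For \eqref{verif}, apply It\^o's formula up to $\tau_j'=\tau_j\wedge(T-1/j)$. Then let $j\to\infty$, using Lemma~\ref{lem:loc} and monotone convergence.
\end{proof}

We pass to the variables $s=T-t$ and $z=(\log x,y/\sigma)\in\mathbb H=\R\times(0,\infty)$. By time homogeneity, $v(s,z)=V(t,x,y)$ is defined on all of $\D=(0,\infty)\times\mathbb H$ and does not depend on $T$. Put
\[
\LL=\partial_1^2-\partial_1,\quad \MM=\partial_2^2+c(z_2)\partial_2,\quad c(z_2)=\frac{2k(\theta-\sigma z_2)}{\sigma^2z_2},\quad \varrho(z_2)=\frac2{\sigma z_2}.
\]
Then $\varrho\,\partial_sv=\beta(\LL v)+\MM v$. The \emph{switching function} $q=\LL v=x^2V_{xx}$ therefore solves, in distributions,
\begin{equation}\label{eq:q}
\varrho\,\partial_sq=\LL\beta(q)+\MM q.
\end{equation}
We write $V^\lambda,v^\lambda,q^\lambda$ when the parameter matters. For $\zeta=(s,z)$ let $|\zeta|_*=\max\{|s|^{1/2},|z|\}$. We denote by $Q_r(\zeta)$ the balls of this metric, with $Q_r=Q_r(0)$, and by $\dim_*$ the corresponding Hausdorff dimension. Thus $\dim_*\D=4$.

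\begin{lemma}\label{lem:mono}
If $\lambda<\lambda'$, then $q^\lambda\le q^{\lambda'}$ and $|V^{\lambda'}-V^\lambda|\le C(\lambda'-\lambda)(1+x)$. There are a compact rectangle $R\subset\mathbb H$ and $c_0,s_*>0$, independent of $\lambda,\lambda'$, such that
\begin{equation}\label{mass}
\int_R(q^{\lambda'}-q^\lambda)(s,z)\,dz\ge c_0(\lambda'-\lambda),\qquad 0<s\le s_*.
\end{equation}
\end{lemma}

\begin{proof}
The function $N=(V^{\lambda'}-V^\lambda)/(\lambda'-\lambda)$ has terminal value $g_1$. It solves \eqref{hjb} with $\beta(x^2V_{xx})$ replaced by $Ax^2N_{xx}$, for a Borel function $A$ with values in $[a,b]$. Choose smooth $A_n\to A$ a.e., with values in $[a,b]$ and constant outside compact sets. Let $X^n$ be the state under the feedback $A_n$, started from $(t,x,y)$.

For fixed $j$, It\^o's formula and (T1) give $\E N(\tau_j',X^n(\tau_j'))\to N(t,x,y)$ as $n\to\infty$. By Lemma~\ref{lem:loc} and the continuity of $N$, this expectation tends to $\E g_1(X_1^n(T))$ as $j\to\infty$, uniformly in $n$. Hence
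\begin{equation}\label{rep}
N(t,x,y)=\lim_n\E g_1(X_1^n(T)).
\end{equation}

Conditionally on $W_2$, the process $X_1^n$ is a scalar martingale diffusion with bounded volatility and smooth Lipschitz dependence on the state. For such a diffusion the expectation of a convex function is convex in the starting point \cite{EJS,Hobson}. (If $g_1$ is not Lipschitz, approximate it from below by Lipschitz convex functions.) So $N$ is convex in $x$, that is, $q^\lambda\le q^{\lambda'}$.

Formula \eqref{rep} also gives $|N|\le C(1+x)$. It shows that $N\to g_1$ as $t\to T$, locally uniformly in $(x,y)$ and uniformly in $\lambda,\lambda'$. Some second difference of $g_1$ is positive. The same second difference of $N$ is then bounded below for small $s$ and $z_2\in[1,2]$. This yields \eqref{mass}.
\end{proof}

Let $W^{1,2}_2$ be the space of functions $\varphi$ with $\varphi,\partial_s\varphi,\nabla\varphi,D^2\varphi\in L^2$, where $\nabla$ and $D^2$ act on $z$. Since $z$ is two-dimensional, Ladyzhenskaya's inequality gives
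\begin{equation}\label{L4}
\|\varphi\|_{L^4}+\|\nabla\varphi\|_{L^4}\le C\|\varphi\|_{W^{1,2}_2}.
\end{equation}

\begin{lemma}\label{lem:L2}
Let $P=\pm\rho(z_2)\partial_s+A\partial_1^2+\partial_2^2+\mathbf c\cdot\nabla$, where $A$ is measurable with values in $[a,b]$, $\rho>0$, and $\rho,1/\rho,\mathbf c$ are bounded and measurable.

On a strip $(s_0,s_1)\times\R^2$, for every $\psi\in L^2$ there is $\varphi$ with $P\varphi=\psi$ and $\|\varphi\|_{W^{1,2}_2}\le C\|\psi\|_{L^2}$. Moreover, for bounded open sets $O'\Subset O$ and $\varphi\in W^{1,2}_{2,\rm loc}(O)$,
\[
\|\varphi\|_{W^{1,2}_2(O')}\le C\big(\|P\varphi\|_{L^2(O)}+\|\varphi\|_{L^2(O)}\big).
\]
The constants depend only on the domains and the stated bounds.
\end{lemma}

\begin{proof}
By time reversal take the minus sign. Let $\varphi(s_0)=0$, and suppose first that $\mathbf c=0$. Multiply $P\varphi$ by $\partial_1^2\varphi$. As $\rho$ depends only on $z_2$,
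\[
\iint P\varphi\;\partial_1^2\varphi=\frac12\int\rho\,|\partial_1\varphi(s_1)|^2+\iint\big(A|\partial_1^2\varphi|^2+|\partial_1\partial_2\varphi|^2\big).
\]
So $\|P\varphi\|_{L^2}$ controls $\partial_1^2\varphi$, and therefore also $\rho\,\partial_s\varphi-\Delta\varphi$. Multiplying the latter by $\partial_s\varphi$, we control $\|\partial_s\varphi\|_{L^2}$ and $\sup_s\|\nabla\varphi(s)\|_{L^2}$, and then $\|D^2\varphi\|_{L^2}$.

Gronwall's lemma extends the estimate to $\mathbf c\ne0$. The method of continuity, starting from the heat equation, gives existence. The interior estimate follows by cutoff and interpolation.
\end{proof}

Apply the interior estimate to difference quotients of $v^\lambda$ in $s,z_1,z_2$ and $\lambda$. They are locally bounded, and they solve equations of the above type with locally bounded right-hand sides. We obtain
\begin{equation}\label{H1}
\partial_sq^\lambda,\ \nabla q^\lambda,\ \partial_\lambda q^\lambda\in L^2_{\rm loc}(\D),\quad\text{locally uniformly in }\lambda,
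\end{equation}
the last for a.e.\ $\lambda$. Together with (T2), this shows that $q$ is continuous and locally $H^1$ in $(\zeta,\lambda)$.

The next result is the key estimate.

\begin{proposition}\label{prop:shift}
Let $K\subset\D$ be compact and let $I$ be a bounded interval. There are $C_0\ge1$ and $N,r_0>0$ such that, for all $\lambda\in I$, $\zeta=(s,z)\in K$, $|\tau|\le r_0$, $0<r\le r_0$ and $0<h\le1$,
\begin{gather}
q^{\lambda-C_0|\tau|}(s,z)\le q^\lambda(s+\tau,z)\le q^{\lambda+C_0|\tau|}(s,z),\label{shift}\\
\int_{Q_r(\zeta)}(q^{\lambda+h}-q^{\lambda-h})\ge h\,r^N.\label{lower}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: a common linear equation.} The operators $\LL$ and $\MM$ are symmetric for the measure $d\nu=\exp(-z_1+\int_1^{z_2}c)\,ds\,dz$. Put $A=a$ on $\{q^\lambda>0\}$ and $A=b$ elsewhere, and let
\[
P=\varrho\,\partial_s+A\LL+\MM .
\]
Differentiate \eqref{eq:q}, using \eqref{H1} and the Sobolev chain rule. For a.e.\ $\lambda$, both $w=\partial_sq^\lambda$ and $m=\partial_\lambda q^\lambda\ge0$ satisfy
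\begin{equation}\label{adj}
\int w\,P\varphi\,d\nu=\int m\,P\varphi\,d\nu=0
\end{equation}
for all compactly supported $\varphi\in W^{1,2}_2$. Also, for a.e.\ $\lambda$, \eqref{mass} gives $\int_Rm\,dz\ge c_0$ for a.e.\ $s\le s_*$. Fix such a $\lambda$ within distance $1$ of $I$. The constants below do not depend on it.

Choose discs $B'\Subset B\Subset\mathbb H$ and times $0<s_0<s_1<s_2<s_3$ with
\[
R\subset B',\qquad K\subset G:=(s_2,s_3)\times B',\qquad s_1<\min\{s_*,s_2/2\}.
\]
Let $0\le\psi\in C_c^\infty(G)$. We solve $P\varphi=-\psi$ in $(0,s_3)\times B$, with $\varphi=0$ on the lateral boundary and at $s=s_3$. To do so, smooth $A$ and pass to the limit by (T2) and Lemma~\ref{lem:L2}. The limit $\varphi$ is nonnegative, continuous up to the boundary and locally in $W^{1,2}_2$. It inherits the comparison and Harnack estimates of the approximations. It vanishes near $s=s_3$, and we extend it by zero to later times. Set
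\[
\varphi_*=\min\{\varphi(s,z):s_0\le s\le s_1,\ z\in\overline{B'}\}.
\]

\emph{Step 2: a lower bound for $m$.} Let $\chi(s)$ increase smoothly from $0$ to $1$ on $[s_0,s_1]$. Let $\Psi$ be smooth and convex, zero near $0$, with $0\le\Psi'\le1$. By \eqref{L4}, $\chi\Psi(\varphi)$ is allowed in \eqref{adj}. By convexity,
\[
P(\chi\Psi(\varphi))\ge\varrho\chi'\Psi(\varphi)-\psi .
\]
Letting $\Psi$ tend to the identity, we get
\begin{equation}\label{mlow}
\int m\psi\,d\nu\ge\int m\varrho\chi'\varphi\,d\nu\ge C^{-1}\varphi_*.
\end{equation}

\emph{Step 3: an upper bound for $w$.} Take $\chi_1\in C_c^\infty((s_2/2,\infty)\times B)$ equal to $1$ near $\overline G$. Testing \eqref{adj} with $\chi_1\varphi$ gives
\[
\int w\psi\,d\nu=\int w\,\big(\varphi P\chi_1+2A\,\partial_1\chi_1\partial_1\varphi+2\,\partial_2\chi_1\partial_2\varphi\big)\,d\nu .
\]
The derivatives of $\chi_1$ are supported in a fixed compact set disjoint from $\overline G$. Each point near this set with $s\le s_3$ can be joined to any point of $[s_0,s_1]\times\overline{B'}$ by a path that avoids $\overline G$ and along which $s$ decreases. Harnack's inequality therefore gives $\varphi\le C\varphi_*$ near this set. Lemma~\ref{lem:L2} gives the same bound for the $L^2$ norm of $\nabla\varphi$ on it. By \eqref{H1} and \eqref{mlow},
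\[
\Big|\int w\psi\,d\nu\Big|\le C\varphi_*\le C_0\int m\psi\,d\nu .
\]
As $\psi$ is arbitrary, $|\partial_sq|\le C_0\,\partial_\lambda q$ a.e. So the continuous function $q$ is nondecreasing in the directions $(\pm1,C_0)$ of the $(s,\lambda)$ plane. This is \eqref{shift}, now for every $\lambda\in I$.

\emph{Step 4: proof of \eqref{lower}.} Choose $\psi$ between the indicators of $Q_{r/2}(\zeta)$ and $Q_r(\zeta)$. Comparison with a bump function supported in $Q_{r/2}(\zeta)$ gives $\varphi\ge r^2/C$ on $Q_{r/4}(\zeta)$. Apply the weak Harnack inequality to the supersolution $\varphi$ along $O(\log(1/r))$ cylinders of doubling size. This gives $\varphi_*\ge r^{N'}$ for some $N'$ and all small $r$. Now use \eqref{mlow} and integrate in $\lambda$.
\end{proof}

\section{The switching set}\label{sec:switch}

\begin{definition}
A zero of $q$ is \emph{regular} if, in a neighbourhood of it and in suitable rotated coordinates $(\xi,\eta)$ of the $z$ plane, $q$ has the same sign as $\xi-\Gamma(s,\eta)$. Here $\Gamma$ belongs to the parabolic H\"older class $C^{(1+\gamma)/2,1+\gamma}$ for some $\gamma\in(0,1)$. The other zeros of $q^\lambda$ form the \emph{singular set} $S_\lambda$, which is closed in $\D$.
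\end{definition}

\begin{theorem}\label{thm:sing}
Assume \textnormal{(i)} and \textnormal{(ii)}. For $0<\alpha<2$, the set $\{\lambda:\dim_*S_\lambda>2+\alpha\}$ has Hausdorff dimension at most $1-\alpha/2$. In particular, $\dim_*S_\lambda\le2$ for almost every $\lambda$.
\end{theorem}

We need two lemmas. Rescale $q$ parabolically by a small factor $r$ around a point of a compact set, and multiply it by any positive constant. The result solves an equation of the form
\begin{equation}\label{resc}
\begin{gathered}
\rho(z_2)\,\partial_sq=\partial_1^2\beta(q)+\partial_2^2q+c_1\partial_1\beta(q)+c_2\partial_2q,\\
\Lambda^{-1}\le\rho\le\Lambda,\qquad|\rho'|+|c_1|+|c_2|\le\delta,
\end{gathered}
\end{equation}
with $\delta\le Cr$. We consider continuous solutions of class $H^1_{\rm loc}$. Since $\partial_1\beta(q)=\beta'(q)\partial_1q$, the estimates (T3) apply to them.

For $p\in\R^2\setminus\{0\}$ and $d\in\R$, the function
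\[
U_{p,d}(z)=\frac{(p\cdot z+d)^+}{ap_1^2+p_2^2}-\frac{(p\cdot z+d)^-}{bp_1^2+p_2^2}
\]
solves the stationary equation
\begin{equation}\label{stat}
\partial_1^2\beta(q)+\partial_2^2q=0.
\end{equation}

\begin{lemma}\label{lem:flat}
There is $\e_0=\e_0(a,b,\Lambda)>0$ with the following property. Let $q$ solve \eqref{resc} in $Q_1$ with $\delta\le\e_0^2$ and $q(0)=0$. If $|q-U_{p,0}|\le\e_0$ in $Q_1$ for some unit vector $p$, then $0$ is a regular zero.
\end{lemma}

\begin{proof}
Call $(q,p,d)$ \emph{$\e$-flat} if $q$ solves \eqref{resc} in $Q_1$ and
\[
\delta\le\e^2\le1,\quad q(0)=0,\quad \tfrac12\le|p|\le2,\quad|d|\le1,\quad\|q-U_{p,d}\|_{L^{4/3}(Q_1)}\le\e .
\]

\emph{Step 1: two estimates for flat triples.} By (T3) and interpolation, there is $\gamma\in(0,1/2)$ such that
\begin{equation}\label{sup}
\sup_{Q_{1/2}}|q-U_{p,d}|\le C\e^{2\gamma},\qquad\text{and hence}\qquad|d|\le C\e^{2\gamma}.
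\end{equation}
The difference $w=q-U_{p,d}$ solves
\[
\rho\,\partial_sw=\partial_1^2(Aw)+\partial_2^2w+f,
\]
where $A\in[a,b]$ is a difference quotient of $\beta$, and $\|f\|_{L^2(Q_{3/4})}\le C\e^2$ by (T3).

Extend the coefficients to a strip and put $P=\rho\,\partial_s+A\partial_1^2+\partial_2^2$. Given $\psi\in L^2$, solve $P\varphi=\psi$ by Lemma~\ref{lem:L2}. Test the equation of $w$ with $\chi\varphi$, where $\chi\in C_c^\infty(Q_{3/4})$ equals $1$ on $Q_{1/2}$. By \eqref{L4},
\[
\Big|\int w\chi\psi\Big|\le C\big(\|w\|_{L^{4/3}(Q_1)}+\e^2\big)\|\psi\|_{L^2}.
\]
Therefore
\begin{equation}\label{RH}
\|w\|_{L^2(Q_{1/2})}\le C\e .
\end{equation}

\emph{Step 2: improvement of flatness.} We claim that there are $\vartheta\in(0,1/4)$ and $C$ such that, for small $\e$, every $\e$-flat triple admits $p',d'$ with
\begin{equation}\label{improve}
|p'-p|+|d'-d|\le C\e,\qquad
\big\|\vartheta^{-1}(q-U_{p',d'})(\vartheta^2\cdot,\vartheta\,\cdot)\big\|_{L^{4/3}(Q_1)}\le\vartheta^{1/2}\e .
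\end{equation}
Let $(q_n,p_n,d_n)$ be $\e_n$-flat with $\e_n\to0$. It suffices to prove \eqref{improve} along a subsequence, with $C,\vartheta$ depending only on $a,b,\Lambda$. We may assume that $p_n\to p$ and that $\rho_n$ tends to a constant $\rho_0$.

By \eqref{sup}, $d_n\to0$. Moreover, on compact subsets of $Q_{1/2}\setminus\{p\cdot z=0\}$ the coefficient $A_n$ eventually equals $A=\beta'(p\cdot z)$. There the functions $w_n=(q_n-U_{p_n,d_n})/\e_n$ are precompact in $L^2$, by the energy estimate. Bound \eqref{RH} excludes concentration on $\{p\cdot z=0\}$. So, along a subsequence, $w_n\to w$ in $L^{4/3}(Q_{1/2})$, where
\[
\rho_0\,\partial_sw=\partial_1^2(Aw)+\partial_2^2w,\qquad\|w\|_{L^2(Q_{1/2})}\le C .
\]

Put $\xi=p\cdot z$, $\eta=p^\perp\cdot z$, $\mathbf A=\operatorname{diag}(A,1)$ and
\[
A_0=\mathbf Ap\cdot p,\qquad\kappa=\mathbf Ap\cdot p^\perp/A_0,\qquad\iota=\mathbf Ap^\perp\cdot p^\perp/A_0 .
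\]
These coefficients depend only on the sign of $\xi$, and $\iota-\kappa^2$ is bounded below by a positive constant. The function $\omega=A_0w$ solves the uniformly parabolic equation
\begin{equation}\label{lam}
(\rho_0/A_0)\,\omega_s=\partial_\xi(\omega_\xi+2\kappa\omega_\eta)+\iota\,\omega_{\eta\eta}.
\end{equation}

After mollification in $(s,\eta)$, the equation shows that $\omega_\xi\in L^2_{\rm loc}$, so energy estimates are legitimate. They bound all $\eta$-derivatives of $\omega$ and of $\omega_\xi$ in $L^2_{\rm loc}$. Testing with $\chi^2\omega_s$, for a cutoff $\chi$, then bounds $\omega_s$: the mixed term $\kappa\omega_\eta\omega_{\xi s}$ becomes $\kappa\omega_s\omega_{\xi\eta}$ after integration by parts in $s$ and $\eta$. Derivatives in $(s,\eta)$ again solve \eqref{lam}, so the argument iterates.

By Sobolev embedding and \eqref{lam}, all $(s,\eta)$-derivatives of $\omega$ and of the flux $\omega_\xi+2\kappa\omega_\eta$ are bounded and Lipschitz in $Q_{1/4}$. Integrating in $\xi$, we find $\dot d,\alpha_1,\alpha_2$, bounded by $C$, with
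\[
\big|\omega-\dot d-\alpha_2\eta+(\alpha_1+2\kappa\alpha_2)\xi\big|\le C|\zeta|_*^2\qquad\text{in }Q_{1/4}.
\]

Set $p_n'=p_n+\e_n(\alpha_1p+\alpha_2p^\perp)$ and $d_n'=d_n+\e_n\dot d$. Differentiating $U_{p,d}=(p\cdot z+d)/(\mathbf Ap\cdot p)$ with respect to $(p,d)$ gives
\[
\frac{U_{p_n',d_n'}-U_{p_n,d_n}}{\e_n}\longrightarrow\frac{\dot d+\alpha_2\eta-(\alpha_1+2\kappa\alpha_2)\xi}{A_0}
\]
boundedly and almost everywhere. So the norm in \eqref{improve} is at most $(C\vartheta+o(1))\e_n$. Choosing $\vartheta$ with $C\vartheta<\vartheta^{1/2}$ proves the claim.

\emph{Step 3: iteration.} Rescaling by $\vartheta$ replaces $\delta$ by $\vartheta\delta$ and, by \eqref{improve}, $\e$ by $\vartheta^{1/2}\e$. The changes of $p$ are summable, and \eqref{sup} keeps $|d|\le1$. Start from any zero $\zeta_0=(s_0,z_0)\in Q_{1/2}$ at scale $1/2$ and iterate. Using \eqref{sup} at each scale, we obtain $p(\zeta_0)$ with $|p(\zeta_0)-p|\le C\e_0$ and
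\begin{equation}\label{expan}
|q(\zeta)-U_{p(\zeta_0),0}(z-z_0)|\le C\e_0^{2\gamma}|\zeta-\zeta_0|_*^{1+\gamma},\qquad|\zeta-\zeta_0|_*<\tfrac14 .
\end{equation}
For small $\e_0$, the function $q$ changes sign on each segment parallel to $p$ that passes near the origin. By \eqref{expan} it has only one zero there. So the zero set is a graph $\xi=\Gamma(s,\eta)$. Evaluating \eqref{expan} at zeros shows that $\Gamma$ is approximated at each point, uniformly and to order $1+\gamma$, by an affine function of $\eta$. Hence $\Gamma\in C^{(1+\gamma)/2,1+\gamma}$.
\end{proof}

A zero $z_0$ of a solution of \eqref{stat} is called \emph{simple} if $q(z)=U_{p,0}(z-z_0)+o(|z-z_0|)$ for some $p\ne0$. Let $B_r$ be the disc of radius $r$ centred at $0$.

\begin{lemma}\label{lem:stat}
Let $q\in H^1_{\rm loc}(B_1)$ solve \eqref{stat}, with $0<\|q\|_{L^1(B_1)}\le2^M\|q\|_{L^1(B_{1/2})}$. Then at most $C(M,a,b)$ zeros of $q$ in $\overline{B_{1/2}}$ fail to be simple.
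\end{lemma}

\begin{proof}
Define $\tilde q$ by $\partial_1\tilde q=-\partial_2q$ and $\partial_2\tilde q=\partial_1\beta(q)$. The map $F=(q,\tilde q)$ has Jacobian $\beta'(q)|\partial_1q|^2+|\partial_2q|^2$, so it is quasiregular. Normalize $\tilde q(0)=0$ and write $F=f\circ\Upsilon$ as in (T4). We may assume that $q$ has a zero, so that $f$ is not constant.

We show that a zero $z_0$ with $f'(\Upsilon(z_0))\ne0$ is simple. Near $z_0$ the map $F-F(z_0)$ has a quasiconformal inverse $G=(G^1,G^2)$, whose variables we call $(\xi,\eta)$; thus $\xi=q$. Inverting $DF$ gives the linear system
\begin{equation}\label{hodo}
G^1_\xi=\beta'(\xi)\,G^2_\eta,\qquad G^2_\xi=-G^1_\eta .
\end{equation}
All $H^1_{\rm loc}$ solutions of \eqref{hodo} are quasiregular with a common constant.

The difference quotients of $G$ in $\eta$ solve \eqref{hodo} and are bounded in $L^2_{\rm loc}$. Hence they converge locally uniformly to $G_\eta$, which is therefore continuous. They have no zeros, because $G$ is injective. Injectivity also excludes $G_\eta\equiv0$. By Hurwitz's theorem, $e=G_\eta(0)\ne0$. Now \eqref{hodo} gives
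\[
G(\xi,\eta)-z_0=\eta\,e+(\beta(\xi)e_2,-\xi e_1)+o(|\xi|+|\eta|).
\]
The main term is positively homogeneous and vanishes only at the origin. So $|\xi|+|\eta|\le C|z-z_0|$ for $z=G(\xi,\eta)$. Taking the scalar product with $p=(e_2,-e_1)$, we get
\[
p\cdot(z-z_0)=p_1^2\beta(q)+p_2^2q+o(|z-z_0|).
\]
This says that $z_0$ is simple.

Suppose now that the lemma fails along a sequence $q_i$ with $\|q_i\|_{L^1(B_1)}=1$. Along a subsequence, $F_i$, $\Upsilon_i$ and $f_i$ converge locally uniformly. The limit of $q_i$ is nonzero and has a zero, so the limit of $f_i$ is not constant. The number of zeros of $f_i'$ in a fixed compact set is then bounded, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sing}]
By countable stability of dimension, we may restrict to a compact set $K\subset\D$ and a bounded interval $I$ of parameters. We use Proposition~\ref{prop:shift} on a compact neighbourhood of $K$.

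\emph{Step 1: counting bad parameters.} Let $n$ be large, $r=2^{-n}$ and $h=2C_0r^2$. Take an $r$-net of $K$ with at most $Cr^{-4}$ points. For a ball $Q$ of radius $2r$ centred on the net, put
\[
F_\pm(\lambda)=\int_Q(q^\lambda)^\pm,\qquad F=F_++F_-,\qquad\Delta(\lambda)=\int_Q(q^{\lambda+h}-q^{\lambda-h}).
\]
After increasing $N$, \eqref{lower} gives $\Delta\ge r^N$. Call $Q$ \emph{bad for $\lambda$} if $\Delta(\lambda)\ge F(\lambda)/n$.

By Lemma~\ref{lem:mono}, $F_+$ increases and $F_-$ decreases. So
\[
\Theta=\log(F_++r^N)-\log(F_-+r^N)
\]
is nondecreasing, and $|\Theta|\le Cn$. The increments of $F_+$ and $-F_-$ over $[\lambda-h,\lambda+h]$ add up to $\Delta(\lambda)$, and $F_\pm\le F(\lambda)+\Delta(\lambda)$ on that interval. Hence, if $Q$ is bad for $\lambda$,
\[
\Theta(\lambda+h)-\Theta(\lambda-h)\ge\frac{\Delta(\lambda)}{F(\lambda)+\Delta(\lambda)+r^N}\ge\frac1{n+2}.
\]

Divide $I$ into intervals of length $r^2$. By the last inequality, each $Q$ is bad for parameters in at most $Cn^2$ of them. So at most $Cn^2r^{-2+\alpha}$ intervals contain a parameter with more than $r^{-2-\alpha}$ bad balls. The parameters lying in such an interval for infinitely many $n$ form a set of dimension at most $1-\alpha/2$.

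Fix $\lambda$ outside this set and write $q=q^\lambda$. The points of $K$ lying in a bad ball for infinitely many $n$ form a set with $\dim_*\le2+\alpha$. Let $E$ be the set of all other points of $S_\lambda\cap K$. It remains to prove that $\dim_*E\le2$.

Put $H_n(\zeta)=\|q\|_{L^1(Q_{2^{-n}}(\zeta))}$. For $\zeta\in E$ and all large $n$, some ball $Q$ that is not bad satisfies $Q_r(\zeta)\subset Q\subset Q_{4r}(\zeta)$. By \eqref{shift},
\begin{equation}\label{slow}
H_{n-2}(\zeta)\ge2^{-Nn},\qquad
\sup_{|\tau|\le2r^2}\|q(\cdot+\tau,\cdot)-q\|_{L^1(Q_r(\zeta))}\le\frac{H_{n-2}(\zeta)}n .
\end{equation}

\emph{Step 2: covering at a doubling scale.} Fix integers $M,j\ge1$. Call $n$ \emph{doubling at $\zeta$} if $H_{n-2}(\zeta)\le2^MH_{n+1}(\zeta)$. We claim that there is $C_M$, independent of $j$, with the following property for all sufficiently large $n$. If \eqref{slow} holds at $\zeta\in K$ and $n$ is doubling at $\zeta$, then $S_\lambda\cap Q_{r/2}(\zeta)$ is covered by $C_M4^j$ balls of radius $2^{-j}r/4$.

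Take any sequence of such pairs $(n,\zeta)$ with $n\to\infty$. Rescale by $r$ around $\zeta$ and normalize the $L^1(Q_4)$ norm to $1$. By (T3), a subsequence converges locally uniformly. By \eqref{slow}, the limit $q_\infty$ does not depend on $s$ in $Q_1$, so it solves \eqref{stat} in $B_1$. By the doubling condition it satisfies the hypothesis of Lemma~\ref{lem:stat}.

Let $(s,z)$ be a limit of rescaled singular points in $Q_{1/2}$. Then $q_\infty(z)=0$. If $z$ were simple, then at a small fixed scale, and after multiplication by $|p|$, Lemma~\ref{lem:flat} would apply at the approximating points. They would be regular, which is absurd. So the rescaled singular points accumulate only on $C(M,a,b)$ segments parallel to the $s$ axis. A neighbourhood of each segment is covered by $C4^j$ balls of radius $2^{-j}/4$. The claim follows.

\emph{Step 3: most scales are doubling.} Let $E_{n_0}\subset E$ be the set where \eqref{slow} holds for all $n\ge n_0$. These sets increase to $E$. We take $n_0$ so large that Step~2 applies and $H_{n_0-2}\le1$ on $K$. For $\zeta\in E_{n_0}$ and an integer $l$ with $jl\ge n_0+2$,
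\[
\sum_{n=n_0}^{n_0+jl-1}\log_2\frac{H_{n-2}(\zeta)}{H_{n+1}(\zeta)}\le3\log_2\frac1{H_{n_0+jl}(\zeta)}\le6Njl .
\]
So one of the $j$ residue classes modulo $j$ in this range has at most $6Nl/M$ non-doubling indices among its $l$ members. Split $E_{n_0}$ into at most $j2^l$ parts, according to this class and to the set of its non-doubling indices.

Cover each part successively along its class, by balls of radius $2^{-n}/2$ centred in the part. A doubling index multiplies the number of balls by at most $C_M4^j$, and any other index by at most $C16^j$. We may assume $C_M\ge C$. Thus $E_{n_0}$ is covered by
\[
C(n_0,j)\,(2C_M)^l\,4^{jl(1+6N/M)}
\]
balls of radius at most $2^{-jl}$. Letting $l\to\infty$ and taking the union over $n_0$, we obtain
\[
\dim_*E\le2+\frac{12N}M+\frac{\log_2(2C_M)}j .
\]
Let $j\to\infty$ and then $M\to\infty$.
\end{proof}

\section{The optimal feedback controller}\label{sec:feedback}

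Define
\[
\mathcal N=\{\lambda:\dim_*S_\lambda\ge2+a/b\}.
\]
By Theorem~\ref{thm:sing} with $\alpha\uparrow a/b$, this set has dimension at most $1-a/(2b)$. It does not depend on $T$, $\mu$ or the initial state.

Fix $\lambda\notin\mathcal N$ and write $S=S_\lambda$. The set $\{q=0\}$ is Lebesgue null, being the union of $S$ and countably many graphs. For a state process put $Z=(\log X_1,X_2/\sigma)$ and $\zeta_t=(T-t,Z(t))$.

\begin{lemma}\label{lem:hit}
For every admissible system, the set $\{t<T:\zeta_t\in S\}$ has Hausdorff dimension less than $1/2$, almost surely.
\end{lemma}

\begin{proof}
Choose $d_0$ with $\max\{2,\dim_*S\}<d_0<2+a/b$. Then choose $\kappa\in(0,1)$ such that $e=\kappa(1+\kappa^2a/b)$ satisfies $d_0-e<1$. Fix $j$ and a compact set $K\subset\D\cap\{s<T\}$. We claim that, for $\bar\zeta\in K$ and small $r$,
\begin{equation}\label{hit}
\PP\big(\zeta_t\in Q_r(\bar\zeta)\text{ for some }t<\tau_j\big)\le Cr^e .
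\end{equation}

Let $(\bar t,\bar x,\bar y)$ be $\bar\zeta$ in the original variables. For $t\le\bar t+r^2$ put
\[
\varsigma=\bar t+2r^2-t,\quad
\Xi=\frac{\kappa}{b\bar y}\Big(\log\frac{X_1}{\bar x}\Big)^2+\frac4{\sigma^2}\big(\sqrt{X_2}-\sqrt{\bar y}\big)^2,\quad
\Pi=\varsigma^{-e/2}\exp\Big(-\frac{\kappa\Xi}{2\varsigma}\Big).
\]
The processes $\log X_1$ and $2\sqrt{X_2}/\sigma$ have orthogonal martingale parts, with variance rates $uX_2$ and $1$. Their drifts are bounded before $\tau_j$. When $\kappa\bar y\le X_2\le\bar y/\kappa$, we have $\kappa^2a/b\le\kappa uX_2/(b\bar y)\le1$. It\^o's formula then bounds the drift of $\Pi$ by
\[
\Pi\Big(-\frac{\kappa(1-\kappa)\Xi}{2\varsigma^2}+\frac{C\sqrt\Xi}{\varsigma}\Big)\le C\Pi .
\]
For other values of $X_2$, the quantity $\Xi$ is bounded below and the drift is bounded by a constant. Also $\Pi(0)\le C$. By Gronwall's lemma, $\E\Pi\le C$ at every stopping time not exceeding $\tau_j\wedge(\bar t+r^2)$. Since $\Pi\ge r^{-e}/C$ on $\overline{Q_r(\bar\zeta)}$, \eqref{hit} follows.

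Cover $S\cap K$ by balls centred in $K$, with radii $r_i$ and with $\sum r_i^{d_0}$ arbitrarily small. Each ball that is hit contributes a time interval of length $2r_i^2$. By \eqref{hit}, the expected sum of these lengths raised to the power $(d_0-e)/2$ is at most $C\sum r_i^{d_0}$. So the visits to $S\cap K$ before $\tau_j$ have dimension at most $(d_0-e)/2<1/2$. Take a countable union over $K$ and $j$.
\end{proof}

\begin{proposition}\label{prop:pu}
Pathwise uniqueness holds for \eqref{cl}.
\end{proposition}

\begin{proof}
Let $X,X'$ be solutions on the same filtered space, with the same $W$ and the same initial state, and let $u,u'$ be their controls. Then $X_2=X_2'$. The difference $D=X_1-X_1'$ is a continuous local martingale. Let $L^r_t$ be its jointly continuous local times. We show that $L^0\equiv0$.

\emph{Step 1: away from $S$.} We claim that every point of $\D\setminus S$ is the centre of a ball $O\Subset\D$ such that, almost surely,
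\begin{equation}\label{LG}
\int_0^T\mathbf 1_{\{\zeta_t,\zeta_t'\in O,\ D\ne0\}}\,\frac{d\langle D\rangle}{|D|}<\infty .
\end{equation}
While both states are in $O$, we have $d\langle D\rangle\le C(D^2+\mathbf 1_{\{u\ne u'\}})\,dt$, and $|D|$ is comparable to $|Z_1-Z_1'|$. So \eqref{LG} is clear near a point where $q\ne0$.

Near a regular zero, let $h$ be a regularized distance to the graph on the side $\{q>0\}$, extended by zero to $\{q\le0\}$; see \cite[Ch.~IV]{Lieb}. It is continuous and Lipschitz in $z$. On $\{q>0\}$ it is smooth and positive, with
\[
C^{-1}\le|\nabla h|\le C,\qquad|\partial_sh|+|D^2h|\le Ch^{\gamma-1}.
\]
Let $\chi\ge0$ be a smooth cutoff supported in this neighbourhood and equal to $1$ on a small ball $O$. Let $H_\e$ increase smoothly from $0$ to $1$ on $[\e,2\e]$. Define $\Phi$ by
\[
\Phi''(r)=H_\e'(r)+C_1r^{\gamma-1}\Phi'(r),\qquad\Phi=0\text{ on }[0,\e].
\]
Then $0\le\Phi'(r)\le\exp(C_1r^\gamma/\gamma)$, uniformly in $\e$.

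For $\alpha\in[0,1]$ put $\zeta^\alpha=\alpha\zeta+(1-\alpha)\zeta'$. The coefficient of $dW_1$ in its first space component is
\[
\big(\alpha\sqrt u+(1-\alpha)\sqrt{u'}\big)\sqrt{X_2}\ge\sqrt{aX_2}.
\]
So, on the support of $\chi$, its coefficients are bounded and uniformly nondegenerate. For $C_1$ large, the drift of $(\chi\Phi(h))(\zeta^\alpha_t)$ is at least
\[
\chi\big(C^{-1}\Phi''(h)-Ch^{\gamma-1}\Phi'(h)\big)-C'\ \ge\ C^{-1}\chi H_\e'(h)-C' .
\]
Hence $\E\int_0^T(\chi H_\e'(h))(\zeta_t^\alpha)\,dt$ is bounded uniformly in $\alpha$ and $\e$.

When $\zeta_t,\zeta_t'\in O$,
\[
|H_\e(h(\zeta_t))-H_\e(h(\zeta_t'))|\le C|Z_1-Z_1'|\int_0^1H_\e'(h(\zeta_t^\alpha))\,d\alpha ,
\]
and the left side tends to $\mathbf 1_{\{u\ne u'\}}$ as $\e\to0$. Fatou's lemma now gives \eqref{LG}.

Suppose both states stay in $O$ during $[t,t']$. By \eqref{LG} and the occupation formula, $\int|r|^{-1}(L^r_{t'}-L^r_t)\,dr<\infty$. Continuity in $r$ forces $L^0_{t'}=L^0_t$. Countably many balls $O$ cover $\D\setminus S$, and $\zeta_t=\zeta_t'$ on the support of $dL^0$. So $dL^0$ is carried by $\{t<T:\zeta_t\in S\}$.

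\emph{Step 2: the singular times.} By the Dambis--Dubins--Schwarz theorem, $L^0_t=\ell(\langle D\rangle_t)$ for a Brownian local time $\ell$. The function $\ell$ is locally H\"older of every order below $1/2$ \cite[Ch.~VI]{RY}, and the paths of $\langle D\rangle$ are Lipschitz. So $dL^0$ charges no set of dimension less than $1/2$. By Lemma~\ref{lem:hit}, $L^0\equiv0$.

Tanaka's formula now shows that $|D|$ is a nonnegative local martingale starting from $0$. Therefore $D\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take admissible systems with controls $u_n$, states $X^n$ and noises $W^n$ such that $J(u_n)\to V(0,X_1^0,X_2^0)$. Since $\{q=0\}$ is null, (T1) and Lemma~\ref{lem:loc} show that the expected time spent in $\{|q|<\delta\}$ tends to zero with $\delta$, uniformly in $n$. By \eqref{verif},
\begin{equation}\label{near}
\E\int_0^T|u_n-\phi(t,X^n)|\,dt\to0 .
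\end{equation}

The laws of $(X^n,W^n)$ are tight. Pass to a Skorokhod representation of a convergent subsequence, with limit $(X,W)$. By Fatou's lemma, $X$ spends no time in $\{q=0\}$. Outside this set $\phi$ is continuous, so $\phi(t,X^n)\to\phi(t,X)$ almost everywhere. By \eqref{near} and Skorokhod's lemma on the convergence of stochastic integrals \cite[Ch.~2]{K80}, $(X,W)$ solves \eqref{cl}. Proposition~\ref{prop:pu} and the Yamada--Watanabe theorem \cite[Ch.~IX]{RY} give a strong solution.

(b) By (a), $u^\star\in\U$, and \eqref{verif} shows that it attains $V$. Conversely, suppose $u$ attains $V$. By (T1) its state spends no time in $\{q=0\}$, so \eqref{verif} gives $u=\phi(t,X)$ almost everywhere. Then $X$ solves \eqref{cl}, and $X=X^\star$.

(c) We use the device of Gy\"ongy and Krylov \cite{GK}. For a minimizing sequence in $\U$, apply the argument of (a) to the triples $(X^n,X^\star,W)$. Every limit consists of two solutions of \eqref{cl} with the same noise, and these coincide. So $X^n\to X^\star$ uniformly in probability. Then \eqref{near} gives $u_n\to u^\star$ in measure, and hence in $L^2$.

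(d) We first recall a tube estimate. Let $\pi$ be a smooth path in $\mathbb H$ starting from the current value of $Z$, and let $\delta$ be small. For large $C$, the process $e^{Ct}(\delta^2-|Z-\pi|^2)^2$ is a submartingale until $|Z-\pi|=\delta$. So $Z$ stays within $\delta$ of $\pi$ with a probability bounded below. On compact sets the bound is uniform under parabolic shrinking of the tube.

Suppose $g$ is neither convex nor concave. Since $V\to g$ as $t\to T$, for some $s<T$ the function $q(s,\cdot,1)$ takes both signs. By continuity, the projection of $\{q=0\}\cap\{s<T\}$ to the $(s,z_2)$ plane has an interior point. So this set has $\dim_*\ge3>\dim_*S$, and it contains a regular zero. Choose a closed ball around this zero, contained in $\{0<s<T\}$ and disjoint from $S$. Let $\tau$ be the first time $\zeta_t$ meets $\{q=0\}$ in that ball. The tube estimate, along a path crossing the graph, gives $\PP(\tau<T)>0$.

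Now work on $\{\tau<T\}$ in the Brownian filtration $(\mathcal F_t)$. The regularity of the graph and the tube estimate at scale $n^{-1/2}$ give, for both signs and all large $n$,
\[
\PP\big(\pm q(\zeta_{\tau+1/n})>0\mid\mathcal F_\tau\big)\ge C^{-1}.
\]
So each sign occurs for infinitely many $n$ with conditional probability at least $C^{-1}$. These two events belong to $\mathcal F_{\tau+}=\mathcal F_\tau$, so both hold almost surely on $\{\tau<T\}$.
\end{proof}

\begin{example}
Take $g(x)=(x-K_1)^++\lambda(x-K_2)^+$ with distinct positive strikes. For $\lambda<0$ this is a ratio call spread, which is neither convex nor concave. All four conclusions of Theorem~\ref{thm:main} hold for every $\lambda<0$ outside a set of dimension at most $1-a/(2b)$.

A symmetry can remove the exceptional set. Let $g(x)=x^p-\lambda x^{p'}$, with distinct $p,p'\in(0,1)$ and $\lambda>0$. These costs are neither convex nor concave. Any two of them differ by a dilation of $x$ and a positive factor, so the sets $S_\lambda$, $\lambda>0$, are translates of one another. Hence $\mathcal N\cap(0,\infty)=\emptyset$, and (a)--(d) hold for every $\lambda>0$.
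\end{example}

\section{Concluding comments}

For generic terminal costs, with independent noises and under the Feller condition, the sign of $V_{xx}$ defines an optimal feedback controller on the original probability space. The state space is not truncated, and the cost need not be smooth. By part (c), any minimizing sequence of piecewise constant controls, of the kind proposed in \cite{BBD}, converges strongly to this controller. By part (d), the limit need not have finitely many switches.

We do not know whether $\mathcal N$ can be nonempty for a cost that is neither convex nor concave. For an individual cost, Section~\ref{sec:feedback} shows that the bound $\dim_*S<2+a/b$ is all that is needed. Correlated noises and running costs are not covered. The convexity argument of Lemma~\ref{lem:mono} uses independence, and the rescaling in Section~\ref{sec:switch} uses the homogeneity of \eqref{eq:q}.

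\end{document}
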